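\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oT}{\overline{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Record Bounds for Extreme CoVaR and CoES\\ under Negative Corner-Set Association}
\author{Claude}
\date{Autonomous unpublished manuscript}
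\maketitle

\begin{abstract}
Recent estimators of extreme CoVaR (Conditional Value-at-Risk) and CoES (Conditional Expected Shortfall) under asymptotic independence require positive association and leave the negative case open. We show that negative association, in the sense that the pair has a density and is right corner set decreasing, permits extrapolation beyond the sample without a model for the joint tail. Sort an i.i.d.\ sample by decreasing system loss. The records of the individual losses in this list give upper confidence bounds for CoVaR that are valid in finite samples at arbitrarily extreme levels. With an integrable envelope for the marginal tail, these bounds are always finite and extend to CoES. At every law in the class they match any valid competitor, up to a small relative change of the risk levels and a factor in the sample size that is polylogarithmic in the risk level. This comparison uses a trimmed average for CoES, and it assumes a known margin when the bound approaches or exceeds the largest observations. For Gaussian copulas with negative correlation we compute the best possible bound at level $1-1/n$. Under additional power expansions with coefficient of tail dependence $\eta<1/2$, the records also give jointly asymptotically normal estimators of extreme CoVaR and CoES.
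\end{abstract}

\section{Introduction}\label{sec:intro}

Systemic risk measures describe how a position behaves when the financial system is in distress. Two of the most widely used are CoVaR, due to \citet{AB}, and its expected shortfall version CoES. We condition on an exceedance, as in \citet{GE}, and keep two separate levels, as in \citet{MS}. Let $Y$ be the loss of the system and $X$ the loss of interest, with continuous survival functions $\oF_Y$ and $\oF_X$. For a stress probability $p$ and a risk probability $q$, put
\begin{align}
\covar(q,p)&=\inf\{x:\bP(X>x\mid Y\ge \var_Y(1-p))\le q\},\label{eq:covar}\\
\coes(q,p)&=\frac1q\int_0^q\covar(s,p)\,ds,\label{eq:coes}
\end{align}
where $\var_Y(\tau)$ is the $\tau$-quantile of $Y$. Thus CoES is the mean of $X$ on the joint exceedance event. The usual measures at level $\tau$ correspond to $q=p=1-\tau$.

The joint exceedance has probability $pq$, so empirical estimators based on $n$ observations break down when $npq$ is small. At $\tau=0.99$, one such event is expected in $10^4$ observations. Extreme value methods therefore extrapolate from a model for the joint tail. Under tail dependence this was done by \citet{NZZ} and \citet{ZH}. For the asymptotics of CoVaR in various copula families, see \citet{DF} and \citet{LJ}.

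Weaker dependence is commonly described by the coefficient $\eta$ of \citet{LT}, defined through
\begin{equation}\label{eq:LT}
\lim_{t\to\infty}t^{1/\eta}\,\bP\big(\oF_X(X)<x/t,\ \oF_Y(Y)<y/t\big)=C(x,y)\in(0,\infty).
\end{equation}
For positive association, $\eta\in(1/2,1)$, \citet{Zhong} proposes extrapolative estimators of CoVaR and CoES, and \citet{WLL} propose a semi-parametric estimator of CoVaR. The first paper poses the case $\eta<1/2$ as an open problem, and the second excludes it for reasons of identification. This is the case of a hedge or a safe haven, where one wants to certify that the loss will stay small in a crisis worse than those observed.

A limit relation such as \eqref{eq:LT} cannot supply this certificate. Mix a heavy-tailed law with weight $2pq$ of a compactly supported law placed far out in the upper quadrant. The tail indices and $\eta$ do not change, and the law of the sample moves by at most $2npq$ in total variation. Yet $\covar(q,p)$ can be made arbitrarily large.

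The main contribution of this paper is to show that negative association can itself replace the tail model. We assume that the pair is right corner set decreasing. This classical property involves no parameter and no limit. It forces $\eta\le1/2$, and it holds for many standard negatively dependent copulas, including the Gaussian. Our results for this class are as follows.
\begin{itemize}
\item Sort the data by decreasing $Y$ and read off the $X$ values. The conditional exceedance probabilities of their records are dominated by an explicit product of exponential functions of independent variables (Theorem \ref{th:dom}). This gives finite-sample upper confidence bounds for CoVaR with no restriction on $npq$. It also gives bounds for CoES, once the marginal tail of $X$ has a known integrable envelope (Theorem \ref{th:valid}).
\item The bounds are nearly optimal at every single law. What any valid procedure can certify about CoVaR from $n'$ observations, the records certify from $O(n'\log^4(1/q))$ observations, up to a small relative change of $p$ and $q$. The same holds for a trimmed version of the CoES bound. Near and beyond the largest observations, the statement assumes that the margin of $X$ is known (Theorem \ref{th:opt}).
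\item Under additional power expansions with $\eta<1/2$, the records give asymptotically normal estimators of CoVaR and CoES, including at the extreme levels $p=q\asymp1/n$ (Theorem \ref{th:clt}).
\item For the Gaussian copula with negative correlation and $p=q=1/n$, we find the first-order size of the best possible bound, and the records attain it (Proposition \ref{pro:gauss}).
\end{itemize}

Several ingredients are classical. Corner set monotonicity is due to \citet{Harris}; see \citet{EG} for the negative version. The exponential representation of $m$-th records of an i.i.d.\ sequence is due to \citet{DK}. It also underlies nested sampling \citep{Skilling} and the last-particle method \citep{GHM}, which simulate the replacements that we take from the data. Ordinary records in our list are the admissible points of \citet{BS}. Accumulating hazards along a boundary is the idea of \citet{LB} for truncated data under independence. One-sided inference in large nonparametric classes was studied by \citet{Donoho}. To our knowledge, the use of records to bound conditional risk beyond the sample under dependence, and its optimality, are new.

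Section \ref{sec:meth} presents the method and its theory. Section \ref{sec:gauss} works out the Gaussian model, and Section \ref{sec:con} concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Methodologies}\label{sec:meth}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, which is assumed throughout to have a density. The variable $V=\oF_Y(Y)$ is uniform, and small values of $V$ mean severe stress. For $0<v\le1$ and $-\infty\le x\le x'<\infty$, define
\[
H(x,v)=\bP(X>x,\ V\le v),\qquad G_v(x)=\frac{H(x,v)}{v},\qquad T_v(x,x')=\frac{H(x',v)}{H(x,v)},
\]
with $0/0=0$. Then $\covar(q,p)=\inf\{x:G_p(x)\le q\}$. Moreover, $G_v(x)=T_v(-\infty,x)$ and $T_v(x,x'')=T_v(x,x')T_v(x',x'')$ for $x\le x'\le x''$.

\begin{assumption}\label{ass:neg}
For all $x\le x'$, the probability $T_v(x,x')=\bP(X>x'\mid X>x,V\le v)$ is non-decreasing in $v$.
\end{assumption}

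This is the right corner set decreasing property: harsher stress never makes the remaining tail of $X$ heavier. We write $\cN$ for the class of laws with a density that satisfy it. The property depends only on the copula. By integration, it holds whenever the density $f$ satisfies $f(x,y)f(x',y')\le f(x,y')f(x',y)$ for $x<x'$ and $y<y'$. Examples are the Gaussian, Frank and Farlie--Gumbel--Morgenstern copulas with negative parameter, and the $90^\circ$ rotations of the Gumbel and positively dependent Clayton copulas. The assumption gives $G_v\le\oF_X$, so $\eta\le1/2$ whenever \eqref{eq:LT} holds.

\begin{remark}
\citet{Zhong} also writes CoES as $p^{-1}\int_0^p\covar(s,s)\,ds$. In general this differs from $\coes(p,p)$. In Model 1 of that paper, their ratios to CoVaR are $9/4$ and $3/2$, respectively. Under Assumption \ref{ass:neg} we have $\covar(s,s)\le\covar(s,p)$ for $s\le p$, so our upper bounds cover both definitions.
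\end{remark}

\subsection{Bounds based on records}\label{sec:records}

List the $X_i$ in order of decreasing $Y_i$, and fix integers $1\le m\le k<n$. Put the first $k$ entries of the list in a \emph{pool}. At step $j=1,2,\dots$, do the following.
\begin{enumerate}
\item Remove the smallest value from the pool and call it $R_j$.
\item If fewer than $m$ values remain, read on in the list until a value larger than $R_j$ appears. Add it to the pool and discard the values passed over. If no such value appears, stop and put $J=j$.
\end{enumerate}
At the start of step $j$ the pool has the non-random size
\[
r_j=\max(k+1-j,\ m).
\]
Put $R_0=-\infty$. The values $R_1,\dots,R_{k-m+1}$ are order statistics of the losses in the $k$ worst periods, from which the usual intermediate estimators are built. The later $R_j$ are the successive values of the $m$-th largest entry read so far, that is, the $m$-th records of the list. The last one, $R_J$, is the $m$-th largest of all the $X_i$.

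The pool is refilled from periods of milder stress. Under Assumption \ref{ass:neg}, a borrowed value has a heavier remaining tail than a value from a crisis, so the borrowing errs on the safe side. Let $W$ be the $(k+1)$-th smallest of the $V_i=\oF_Y(Y_i)$.

\begin{theorem}\label{th:dom}
Suppose that Assumption \ref{ass:neg} holds. On an extension of the probability space there are independent standard exponential variables $E_1,E_2,\dots$, independent of $W$, such that almost surely
\begin{equation}\label{eq:dom}
G_v(R_j)\le e^{-\Gamma_j},\qquad \Gamma_j:=\sum_{i=1}^j\frac{E_i}{r_i},\qquad\text{for all } j\le J \text{ and } v\le W.
\end{equation}
If $T_v$ is instead non-increasing in $v$, the inequality is reversed. If $X$ and $Y$ are independent, it is an equality.
\end{theorem}

For example, take $k=m=1$, and condition on the system loss exceeding its second largest observed value, or any higher threshold. The $j$-th ordinary record in the list, taken as $+\infty$ if there is none, is then exceeded with expected conditional probability at most $2^{-j}$. Since $\bP(\Gamma_9\ge\log100)>0.95$, the ninth record is a $95\%$ upper confidence bound for the conditional $99\%$ quantile.

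To bound the whole conditional distribution, fix $p,\alpha\in(0,1)$. Let $k$ be the least integer $k\ge m$ with
\begin{equation}\label{eq:k}
\bP\big(\mathrm{Bin}(n,p)>k\big)\le\alpha/2,
\end{equation}
and assume $k<n$. For $j\ge0$, put
\begin{equation}\label{eq:g}
g_j=\Big\{\frac\alpha2\prod_{i=1}^j\Big(1+\frac{\sqrt m}{r_i}\Big)\Big\}^{-1/\sqrt m}.
\end{equation}
Knowledge of the margin of $X$, if there is any, enters through a function $\oT$ with $T_1\le\oT\le1$. The choice $\oT\equiv1$ is always allowed, and $\oT=T_1$ corresponds to a known margin. An intermediate choice is a Pareto envelope,
\begin{equation}\label{eq:env}
\oT(x,x')=\big\{(x'\vee x_\circ)/(x\vee x_\circ)\big\}^{-1/\bar\gamma},\qquad x_\circ>0,\quad 0<\bar\gamma<1.
\end{equation}
Define
\begin{gather*}
\overline G(x)=\min\big\{g_j\,\oT(R_j,x):0\le j\le J,\ R_j\le x\big\},\\
\overline{\covar}(q,p)=\inf\{x:\overline G(x)\le q\},\qquad
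\overline{\coes}(q,p)=\frac1q\int_0^q\overline{\covar}(s,p)\,ds.
\end{gather*}
When $\oT\equiv1$, the CoVaR bound is the first record $R_j$ with $g_j\le q$, and it is $+\infty$ if the records run out.

\begin{theorem}\label{th:valid}
Suppose that Assumption \ref{ass:neg} holds and $T_1\le\oT\le1$. With probability at least $1-\alpha$, simultaneously for all $q\in(0,1)$ and $v\in(0,p]$,
\[
\covar(q,v)\le\overline{\covar}(q,p)\qquad\text{and}\qquad\coes(q,v)\le\overline{\coes}(q,p).
\]
With the envelope \eqref{eq:env}, both bounds are finite for every $q$.
\end{theorem}

Some marginal information is unavoidable for CoES. Even for independent $X$ and $Y$, a tail mean has no non-trivial distribution-free upper confidence bound, by the argument of \citet{BaS}.

\subsection{Optimality at every law}\label{sec:opt}

The record bound can exceed the true CoVaR by a large factor. We now show that this excess is essentially unavoidable. For each law in $\cN$ there is another law in $\cN$, very close to it in total variation, whose CoVaR is as large as the record bound.

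\begin{theorem}\label{th:opt}
For all $\alpha,\eps\in(0,1)$ there is a constant $c=c(\alpha,\eps)$ with the following property. Let the data have any law $P\in\cN$, let $p,q_0\in(0,1/2]$ and $\ell=\log(2/q_0)$, and suppose that $c\,\ell^3\le m\le n/4$. Put $x^*=\infty$ if $\oT=T_1$, and $x^*=\var_X(1-4m/n)$ otherwise. Write
\[
U(s)=\min\{\overline{\covar}(s,p),\,x^*\}.
\]
\begin{itemize}
\item[(a)] There is a law $\widetilde P\in\cN$, with the margins of $P$ and at total variation distance at most $12m\ell/n$ from $P$, such that with probability at least $1-\eps$,
\[
U(s)\le\covar_{\widetilde P}\Big(\frac{s}{1+\eps},\,(1+\eps)p\Big)\qquad\text{for all } s\in[q_0,1).
\]
\item[(b)] Let $q\in(q_0,1)$, and let $B$ be a statistic based on $n'\le\eps n/(12m\ell)$ observations. Suppose that $B$ is a $1-\alpha$ upper confidence bound for $\covar(q/(1+\eps),(1+\eps)p)$ under every law in $\cN$ with the margins of $P$. Then
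\[
\bP\big(U(q)\le B\big)\ge1-\alpha-2\eps.
\]
If $B$ is such a bound for CoES, the same holds with $(q-q_0)^{-1}\int_{q_0}^qU(s)\,ds$ in place of $U(q)$.
\end{itemize}
\end{theorem}

The competitor may know both margins and may be tailored to $P$. No regularity of $P$ is required beyond membership in $\cN$. With $m=\lceil c\ell^3\rceil$, the price in sample size is of order $\ell^4$, whatever $n$, $p$ and $P$ are. In particular, this choice of $m$ involves no unknown second-order parameter.

The trimming in (b) costs little. Suppose that $\oT=T_1$ and $\oF_X(x)=O(x^{-1/\gamma})$ with $\gamma<1$. The term $j=0$ in $\overline G$ shows that the levels below $q_0$ add at most $O(q_0^{1-\gamma}/q)$ to $\overline{\coes}(q,p)$. This tends to zero when $q_0$ is a large fixed power of $q$, and then $\ell$ is still of order $\log(1/q)$.

\subsection{Estimation under a power expansion}\label{sec:clt}

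When the joint tail factorizes near the CoVaR point, the conservatism disappears and the records become point estimators. Under negative association this point lies off the diagonal, on the side where $V$ is much smaller than $\oF_X(X)$. We therefore impose an expansion on that side.

\begin{assumption}\label{ass:power}
There are $c_1,c_2,\nu>0$, $\gamma_1\in(0,1)$ and $\kappa_1,\kappa_2$ such that:
\begin{itemize}
\item[(a)] $\oF_X(x)=c_1x^{-1/\gamma_1}\{1+O(x^{-\nu})\}$ as $x\to\infty$;
\item[(b)] as $u\to0$ and $v/u\to0$,
\[
\bP\big(\oF_X(X)\le u,\ V\le v\big)=c_2u^{\kappa_1}v^{\kappa_2}\big\{1+O\big(u^\nu+(v/u)^\nu\big)\big\};
\]
\item[(c)] $\eta:=1/(\kappa_1+\kappa_2)\in(0,1/2)$ and $\kappa_2<2$.
\end{itemize}
\end{assumption}

The constant $\eta$ agrees with the one in \eqref{eq:LT} when that limit exists, and $\kappa_2<2$ ensures that CoVaR tends to infinity. The Farlie--Gumbel--Morgenstern copula with parameter $-1$ has $(\kappa_1,\kappa_2)=(2,1)$. A suitably rotated Clayton copula with parameter $\theta\in(0,1)$ has $(\kappa_1,\kappa_2)=(1,1+\theta)$. Put
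\[
a=\frac{2-\kappa_2}{\kappa_1}\in(0,1),\qquad \xi=\frac{\gamma_1}{\kappa_1},\qquad \zeta^*=\min\Big(\frac1{\kappa_2},\frac\eta a\Big).
\]
Under both assumptions, $\zeta^*\in(1/2,1]$. We show below that $\covar(p,p)$ is of order $p^{-\gamma_1a}$ and that the ratio of CoES to CoVaR tends to $1/(1-\xi)$.

For a level $p$, run the procedure with $k=\lceil np+(np)^{3/4}\rceil$. Let $j$ be the first index with $\mu_j:=\sum_{i\le j}r_i^{-1}\ge\log(1/p)$, and set
\[
\widehat{\covar}(p)=R_j,\qquad \hat\xi=\log(R_j/R_{j-m}),\qquad \sigma_n^2=\sum_{i\le j}r_i^{-2}.
\]
For a target level $p'\le p$, put $p_0=n^{-1/4}$ and $\omega_n=\log(p_0/p')/\log(p_0/p)$, and define
\[
\widetilde{\covar}(p')=\widehat{\covar}(p)^{\omega_n}\,\widehat{\covar}(p_0)^{1-\omega_n},\qquad
\widetilde{\coes}(p')=\frac{\widetilde{\covar}(p')}{1-\hat\xi}.
\]
Here $\hat\xi$ and $\sigma_n$ are computed at level $p$. If $p'=p$, the CoVaR estimator is simply the record $R_j$.

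\begin{theorem}\label{th:clt}
Suppose that Assumptions \ref{ass:neg} and \ref{ass:power} hold, and let $p=n^{-\zeta}$ with $1/2<\zeta<\zeta^*$. There is an $\eps_0>0$ such that, if $m/\log n\to\infty$, $m\le n^{\eps_0}$, $p'\le p$ and $\log(1/p')=O(\log n)$, the estimators are well defined with probability tending to one and
\[
\frac1{\omega_n\sigma_n}\left(\frac{\widetilde{\covar}(p')}{\covar(p',p')}-1,\ \frac{\widetilde{\coes}(p')}{\coes(p',p')}-1\right)^{\!\top}\xrightarrow{d}(1,1)^\top\xi Z,
\]
where $Z$ is standard normal. Moreover, $\sigma_n^2\asymp(\log n)/m$ and $\hat\xi\to\xi$ in probability.
\end{theorem}

Since $\omega_n$ and $\sigma_n$ are known, the theorem gives two-sided asymptotic confidence intervals. Note that $np^2\to0$ throughout. Thus a single record, with no fitted tail parameter, is consistent at levels where the joint exceedance region contains no observation with probability tending to one.

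\section{The Gaussian Model}\label{sec:gauss}

The Gaussian copula with correlation $\rho\in(-1,0)$ satisfies Assumption \ref{ass:neg} but not Assumption \ref{ass:power}. In this model we can compute exactly how much of the hedging benefit the data can certify. The bound with $\oT\equiv1$ is equivariant under increasing transformations, so we take standard normal margins. Let $\phi$ be the unique root in $(0,\pi/2)$ of
\[
\sqrt{1-\rho^2}\,\cos^2\phi=|\rho|\,(\phi-\sin\phi\cos\phi),
\]
and put $z_\rho=\rho\cos\phi+\sqrt{1-\rho^2}\,\sin\phi<1$ and $b_n=\sqrt{2\log n}$.

\begin{proposition}\label{pro:gauss}
Let $(X,Y)$ be standard bivariate normal with correlation $\rho\in(-1,0)$. Fix $\alpha\in(0,1)$ and $t>0$.
\begin{itemize}
\item[(a)] With $\oT\equiv1$ and $m=\lceil\log^4n\rceil$, we have $\bP\{\overline{\covar}(1/n,1/n)\le(z_\rho+t)b_n\}\to1$.
\item[(b)] Let $B_n$, based on $n$ observations, be a $1-\alpha$ upper confidence bound for $\covar(1/n,1/n)$ under every law in $\cN$ with standard normal margins. Then $\liminf_n\bP\{B_n\ge(z_\rho-t)b_n\}\ge1-\alpha$.
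\end{itemize}
\end{proposition}

The true value is $\{\rho+\sqrt{1-\rho^2}+o(1)\}b_n$. To compare the two on a heavy-tailed scale, give $X$ a Pareto margin with extreme value index $\gamma_1$. Each quantity in the following table is then $n^{\gamma_1d+o(1)}$, with the exponent $d$ shown.
\begin{center}
\begin{tabular}{cccc}
\hline\hline
$\rho$ & true CoVaR & record bound & $\var_X(1-1/n)$\\
\hline
$-0.3$ & 0.43 & 0.50 & 1\\
$-0.5$ & 0.13 & 0.20 & 1\\
\hline\hline
\end{tabular}
\end{center}
The last column is the bound that follows from $G_p\le\oF_X$ alone. In these examples the records close most of the gap between it and the truth, although the target event has probability $n^{-2}$.

\section{Conclusion}\label{sec:con}

For right corner set decreasing pairs, records give finite-sample upper bounds for extreme CoVaR and, with a marginal envelope, for CoES. They are nearly optimal at every law in the sense of Theorem \ref{th:opt}, and under power expansions they yield asymptotically normal estimators. The corner set property is stronger than $\eta\le1/2$, and the distribution-free guarantees are one-sided. We do not claim that the fourth power of the logarithm in Theorem \ref{th:opt}, or the rate in Theorem \ref{th:clt}, is the best possible. These questions and the case of serially dependent losses remain open.

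\appendix
\renewcommand{\thesection}{S}
\section{Supplementary Material}

Let $f(x,v)$ be a density of $(X,V)$, and let $\oF(x\mid v)=\int_x^\infty f(s,v)\,ds$ be the survival function of $X$ given $V=v$. We call $\{X>x,V\le v\}$ the \emph{quadrant at} $(x,v)$.

For $x<R_J$, the \emph{pool at level} $x$ is the pool after all steps with $R_j\le x$. It consists of those of the first $k$ entries that exceed $x$, if there are at least $m$ of them. Otherwise it consists of the first $m$ entries of the list that exceed $x$.

\subsection{Proofs of Theorems \ref{th:dom} and \ref{th:valid}}

\begin{lemma}\label{lem:hazard}
Under Assumption \ref{ass:neg}, for almost every $v$,
\[
\oF(x'\mid v)\ge T_w(x,x')\,\oF(x\mid v)\qquad\text{for all } x\le x' \text{ and } 0<w\le v.
\]
If $T_v$ is non-increasing in $v$, the inequality is reversed.
\end{lemma}

\begin{proof}
For $v<v'$ we have $H(x',v')=T_{v'}(x,x')H(x,v')\ge T_v(x,x')H(x,v')$. Hence
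\[
H(x',v')-H(x',v)\ge T_v(x,x')\{H(x,v')-H(x,v)\}.
\]
Divide by $v'-v$ and let $v'\downarrow v$. Outside one null set of $v$, this gives
$\oF(x'\mid v)H(x,v)\ge\oF(x\mid v)H(x',v)$
for all rational $x\le x'$, and then for all $x\le x'$ by continuity. This is the claim for $w=v$, and $T_w\le T_v$ gives the rest. The reversed case is the same. There $H(x,v)\ge v\oF_X(x)$, so a denominator vanishes only when $\oF_X(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dom}]
Let $V_{(1)}<\dots<V_{(n)}$ be the ordered $V_i$, so that $W=V_{(k+1)}$. Shuffle the first $k$ entries of the list at random, which does not change the $R_j$. Condition on $V_{(k+1)},\dots,V_{(n)}$. The entries are then independent, with continuous survival functions $S_i=G_W$ for $i\le k$ and $S_i=\oF(\cdot\mid V_{(i)})$ for $i>k$. By Lemma \ref{lem:hazard}, almost surely
\begin{equation}\label{eq:Si}
S_i(x')\ge T_W(x,x')S_i(x)\qquad\text{for all } i \text{ and } x\le x'.
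\end{equation}

Let $L_j$ be the set of positions in the pool at the start of step $j$. Let the history at that time consist of the conditioning variables, the sets $L_1,\dots,L_j$, and the positions and values of all entries removed or discarded so far. It determines whether step $j$ takes place. Fixing the history restricts each entry in the pool only by requiring it to exceed $R_{j-1}$, and does not restrict the unread entries. Therefore
\[
\bP(R_j>x\mid\text{history})=\prod_{i\in L_j}\frac{S_i(x)}{S_i(R_{j-1})},\qquad x\ge R_{j-1}.
\]
This function is continuous, so
\begin{equation}\label{eq:Ej}
E_j:=-\sum_{i\in L_j}\log\frac{S_i(R_j)}{S_i(R_{j-1})}
\end{equation}
is standard exponential given the history. For $j>J$, let $E_j$ be new independent standard exponential variables. Since $W$ and $E_1,\dots,E_{j-1}$ are functions of the history, the $E_j$ are i.i.d.\ and independent of $W$.

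By \eqref{eq:Si}, $e^{-E_j}\ge T_W(R_{j-1},R_j)^{r_j}$ for $j\le J$. Consequently, for $v\le W$,
\[
G_v(R_j)\le G_W(R_j)=\prod_{i\le j}T_W(R_{i-1},R_i)\le e^{-\Gamma_j}.
\]
All these inequalities are reversed if $T_v$ is non-increasing. Under independence, both directions hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:valid}]
The sequence $e^{-\sqrt m\,\Gamma_j}\prod_{i\le j}(1+\sqrt m/r_i)$ is a non-negative martingale with mean one. By the maximal inequality, it stays below $2/\alpha$ with probability at least $1-\alpha/2$. On that event $e^{-\Gamma_j}\le g_j$ for all $j\ge0$. By \eqref{eq:k}, $W\ge p$ with probability at least $1-\alpha/2$. When both events occur, for $v\le p$ and $R_j\le x$,
\[
G_v(x)=G_v(R_j)T_v(R_j,x)\le g_jT_1(R_j,x)\le g_j\oT(R_j,x).
\]
Thus $G_v\le\overline G$. Inverting gives the CoVaR bound for all $q$, and integrating gives the CoES bound. Under \eqref{eq:env}, the term $j=0$ gives $\overline{\covar}(s,p)\le x_\circ(g_0/s)^{\bar\gamma}$, which is integrable at $s=0$.
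\end{proof}

\subsection{A least favourable law}

Fix $P\in\cN$, numbers $\bar p,\delta,h\in(0,1]$ and $\ell\ge1$. We build a staircase along the edge of the region where quadrants have probability at least $\delta$. Start from $x_0=-\infty$ and $v_0=\max(\bar p,\delta)$. Given $(x_i,v_i)$, use the continuity of $H$ to choose $x_{i+1}$ and $v_{i+1}$ with
\begin{equation}\label{eq:stair}
T_{v_i}(x_i,x_{i+1})=e^{-h},\qquad v_{i+1}=\min\{v\in[v_i,1]:H(x_{i+1},v)\ge\delta\}.
\end{equation}
Put $v_{i+1}=1$ if this set is empty. Stop at the first index $I$ such that $Ih\ge\ell$ or $H(x_I,v_I)<\delta$. Then $Ih\le\ell+1$. In the second case, $v_I=1$ and $\oF_X(x_I)<\delta$. Put $x_{I+1}=\infty$.

\begin{lemma}\label{lem:lf}
There is a law $\widetilde P\in\cN$, with the margins of $P$ and at total variation distance at most $3\delta\ell$ from $P$, whose conditional survival function at stress level $\bar p$ is
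\begin{equation}\label{eq:Gtilde}
\widetilde G_{\bar p}(x)=e^{-ih}\,T_{v_i}(x_i,x),\qquad x_i\le x<x_{i+1},\quad 0\le i\le I.
\end{equation}
\end{lemma}

\begin{proof}
Let a quadrant at $(\bar x,\bar v)$ have positive probability. To \emph{decouple} it, replace the conditional law of $(X,Y)$ on the quadrant by the product of its two margins, and leave the law unchanged elsewhere. This preserves the margins of $(X,Y)$ and the existence of a density. It replaces $H$ by
\[
H^\sharp(x,v)=
\begin{cases}
H(x,\bar v)H(\bar x,v)/H(\bar x,\bar v),& x\ge\bar x \text{ and } v\le\bar v,\\
H(x,v),&\text{otherwise.}
\end{cases}
\]
For $x\le x'\le\bar x$, the ratio $T_v(x,x')$ is unchanged. For $\bar x\le x\le x'$, it becomes
\begin{equation}\label{eq:Tsharp}
T^\sharp_v(x,x')=T_{v\vee\bar v}(x,x')\,\mathbf 1\{H(\bar x,v)>0\},
\end{equation}
which is non-decreasing in $v$. For $x<\bar x<x'$, it is a product of ratios of these two kinds. Hence decoupling maps $\cN$ into $\cN$.

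Let $i_0$ be the first index with $H(x_i,v_i)\le\delta$, and put $i_0=I+1$ if there is none. By \eqref{eq:stair}, $v_i=\bar p$ for $i<i_0$, and $H(x_i,v_i)\le\delta$ for $i_0\le i\le I$. Decouple the quadrants at $(x_i,v_i)$ for $i=i_0,\dots,I$, in this order, and call the result $\widetilde P$.

We verify \eqref{eq:Gtilde} by induction on $i$. For $i<i_0$, nothing has changed at $x\le x_{i+1}$. Now let $i\ge i_0$. Just before the operation at $(x_i,v_i)$, the current function $H$ equals the original one for $v\ge v_i$. Its value at $(x_i,\bar p)$ is $\bar pe^{-ih}>0$ by the induction hypothesis. By \eqref{eq:Tsharp}, the operation turns the ratio at stress level $\bar p$ into the original $T_{v_i}$ on $[x_i,\infty)$. Later operations change nothing at $x\le x_{i+1}$. This proves \eqref{eq:Gtilde}.

The laws $P$ and $\widetilde P$ agree outside the union $D$ of the decoupled quadrants. The part of the $i$-th quadrant that is not in the next one has $P$-probability at most $\delta(1-e^{-h})\le\delta h$. Therefore the distance is at most $P(D)\le\delta(Ih+1)\le3\delta\ell$.
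\end{proof}

\subsection{Proof of Theorem \ref{th:opt}}

Apply Lemma \ref{lem:lf} with $\bar p=(1+\eps)p$, $\delta=4m/n$ and $h=m^{-1/3}$. This gives the required distance. Note that $I\le2\ell/h$ and $\ell h\le c^{-1/3}$. Throughout, $c$ is taken large enough in terms of $\alpha$ and $\eps$ only.

\emph{Step 1: the staircase lies inside the data.} Let $\Omega$ be the event that $W\le v_0$ and that, for every $i<I$, the quadrant at $(x_{i+1},v_i)$ contains more than $m$ observations.

By Chebyshev's inequality, $k\le\max\{m,\ np+\sqrt{2np/\alpha}\}$. Since $nv_0=\max\{4m,(1+\eps)np\}$, it follows that $k\le(1-\eps/4)nv_0<n$. A second application of Chebyshev's inequality gives
\[
\bP(W>v_0)=\bP(\mathrm{Bin}(n,v_0)\le k)\le 4/(\eps^2m).
\]
Each quadrant in the definition of $\Omega$ has probability at least $e^{-h}\delta\ge2m/n$. By Chernoff's bound, it contains at most $m$ observations with probability at most $e^{-m/4}$. As $I\le2m$, we obtain $\bP(\Omega)\ge1-\eps/2$. On $\Omega$ we have $R_J>x_I$.

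\emph{Step 2: each stair produces enough records.} Fix $i<I$. Let $W_i$ be the smallest sample value of $V$ such that at least $k+1$ observations have $V\le W_i$ and at least $m+1$ of those have $X>x_i$. On $\Omega$, it exists and $W_i\le v_i$. The pool at level $x_i$ is exactly the set of observations in $\{X>x_i,V<W_i\}$. Let $M_i\ge m$ be its size, and let $N_i$ be the number of its members that are at most $x_{i+1}$.

Moving the members of this pool within $\{X>x_i,V<W_i\}$ changes neither $W_i$ nor the membership of the pool. Hence, given $W_i$ and $M_i$, they are independent draws from $P$ conditioned on that set. Thus $N_i$ is conditionally binomial with $M_i$ trials and success probability $1-T_{W_i}(x_i,x_{i+1})$. If $W_i\le v_i$, this probability is at least $1-e^{-h}$, by Assumption \ref{ass:neg} and \eqref{eq:stair}. Comparing with a binomial variable that has success probability exactly $1-e^{-h}$, we get
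\[
\bE\Big[\big(1-e^{-h}-N_i/M_i\big)_+\mathbf 1\{W_i\le v_i\}\Big]\le\sqrt{h/m}=h^2.
\]
These expectations add up to at most $Ih^2\le2\ell h$. By Markov's inequality, with probability at least $1-\eps$ the event $\Omega$ occurs and
\[
\sum_{i<I}\big(1-e^{-h}-N_i/M_i\big)_+\le4\ell h/\eps.
\]
We work on this event from now on.

Let $j(i)$ be the number of indices $j\ge1$ with $R_j\le x_i$, and recall that $\mu_j=\sum_{l\le j}1/r_l$. Each of the $N_i$ values is removed as some $R_j\in(x_i,x_{i+1}]$, from a pool of size at most $M_i$. Hence $\mu_{j(i+1)}-\mu_{j(i)}\ge N_i/M_i$. Using $1-e^{-h}\ge h-h^2/2$, we obtain
\[
\mu_{j(i)}\ge ih-5\ell h/\eps,\qquad 0\le i\le I.
\]
Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$, and $r_l\ge m$, definition \eqref{eq:g} gives
\[
-\log g_j\ge\mu_j\Big(1-\frac1{2\sqrt m}\Big)-\frac{\log(2/\alpha)}{\sqrt m}.
\]
Now $ih\le2\ell$ and $m^{-1/2}\le h$. Therefore $-\log g_{j(i)}\ge ih-\ell h\{5/\eps+1+\log(2/\alpha)\}$. For large $c$ this yields
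\begin{equation}\label{eq:gbound}
g_{j(i)}\le(1+\eps)\,e^{-(i+1)h},\qquad 0\le i\le I.
\end{equation}

\emph{Step 3: proof of (a).} Let $s\in[q_0,1)$ and $x=\covar_{\widetilde P}(s/(1+\eps),\bar p)$. Then $\widetilde G_{\bar p}(x)=s/(1+\eps)>e^{-\ell}$. If $x_i\le x<x_{i+1}$ with $i<I$, then \eqref{eq:Gtilde} and \eqref{eq:gbound} give
\[
\overline G(x)\le g_{j(i)}\le(1+\eps)\widetilde G_{\bar p}(x)=s,
\]
so $\overline{\covar}(s,p)\le x$.

If $x\ge x_I$, then $e^{-Ih}>e^{-\ell}$. So the staircase stopped with $v_I=1$ and $\oF_X(x_I)<\delta$, and $x\ge\var_X(1-4m/n)$. This suffices unless $\oT=T_1$. In that case $R_{j(I)}\le x_I$ gives
\[
\overline G(x)\le g_{j(I)}T_1(x_I,x)\le(1+\eps)\widetilde G_{\bar p}(x)=s.
\]
In all cases $U(s)\le x$.

\emph{Step 4: proof of (b).} Under $\widetilde P$, the statistic $B$ is at least $\covar_{\widetilde P}(q/(1+\eps),\bar p)$ with probability at least $1-\alpha$. The laws of $n'$ observations under $P$ and $\widetilde P$ differ by at most $12m\ell n'/n\le\eps$ in total variation. So the same event has probability at least $1-\alpha-\eps$ under $P$, and (a) gives the claim. For CoES, argue in the same way and note that, by (a) and monotonicity in $s$,
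\[
\frac1{q-q_0}\int_{q_0}^qU(s)\,ds\le\frac1q\int_0^q\covar_{\widetilde P}\Big(\frac s{1+\eps},\bar p\Big)ds=\coes_{\widetilde P}\Big(\frac q{1+\eps},\bar p\Big).
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{th:clt}}

Below, $b>0$ denotes a constant that depends only on the law and on $\zeta$, and that may decrease from line to line. We take $\eps_0$ smaller than its final value.

\emph{Step 1: the population quantities.} The inequality $T_v\le T_1$ and the monotonicity of $G_v$ in $v$ give $\kappa_1\ge1$ and $\kappa_2\ge1$. Hence $\xi<1$ and $\zeta^*\le1$. Also $a/\eta=2-\kappa_2(1-a)<2$, so $\zeta^*>1/2$.

With $u=\oF_X(x)$, the leading term of $G_v(x)$ is $c_2u^{\kappa_1}v^{\kappa_2-1}$. It equals $v$ when $u\asymp v^a$. As $0<a<1$, both $u$ and $v/u$ are then bounded by positive powers of $v$. This remains true if $u$ is multiplied by a small power of $v$, of either sign. Since $G_v$ is monotone, there is a $\beta>0$ such that every solution $x$ of $G_v(x)=s$ satisfies
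\begin{equation}\label{eq:inv}
x=c_3\,(s\,v^{1-\kappa_2})^{-\xi}\{1+O(v^b)\},\qquad\text{uniformly in } v^{1+\beta}\le s\le v^{1-\beta},
\end{equation}
as $v\to0$, for a constant $c_3>0$. In particular,
\begin{equation}\label{eq:power}
\covar(v,v)=c_3v^{-\gamma_1a}\{1+O(v^b)\}.
\end{equation}
Put $s_0=v^{1+\beta}$ and $x=\covar(s_0,v)$. Since $T_v\le T_1$ and $\gamma_1<1$,
\[
\int_0^{s_0}\covar(s,v)\,ds=s_0\,\bE[X\mid X>x,V\le v]\le s_0\,\bE[X\mid X>x]=O(s_0x).
\]
Relative to $v\covar(v,v)$, this is $O(v^{\beta(1-\xi)})$. Integrating \eqref{eq:inv} over $[s_0,v]$ therefore gives
\begin{equation}\label{eq:ratio}
\coes(v,v)/\covar(v,v)=(1-\xi)^{-1}+O(v^b).
\end{equation}

\emph{Step 2: the inequality \eqref{eq:dom} is nearly an equality.} For a small $d>0$, choose $x_-$, $x_+$ and $v_+$ with
\[
\oF_X(x_-)=n^{-d},\qquad \oF_X(x_+)=n^{-a\zeta-d},\qquad v_+=n^{-a\zeta-2d}>p.
\]
Because $\zeta<\zeta^*$, we can choose $d$ so that $nH(x_-,p)$ and $nH(x_+,v_+)$ are at least $n^b$ for large $n$. Assumption \ref{ass:power} (b), applied at four corners, gives
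\[
\chi:=\log\frac{T_{v_+}(x_-,x_+)}{T_p(x_-,x_+)}=O(n^{-b}).
\]
By the choice of $k$, $W/p=1+O_\bP(n^{-b})$. Let $\Omega'$ be the event that $W\ge p$ and that the quadrants at $(x_-,p)$ and $(x_+,v_+)$ each contain at least $m$ observations. Then $\bP(\Omega')\to1$, and $R_J>x_+$ on $\Omega'$.

Write $\lambda_v(s)=\int_0^vf(s,w)\,dw/H(s,v)$ and $\lambda(s\mid v)=f(s,v)/\oF(s\mid v)$ for the hazard rates of $G_v$ and $\oF(\cdot\mid v)$. For almost every $s\le x_+$, the function $\lambda_v(s)$ is non-increasing in $v\ge p$. By Lemma \ref{lem:hazard}, $\lambda(s\mid v)\le\lambda_v(s)$ almost everywhere on this range.

Let $A(x)$ be the integral over $s\le x$ of the average hazard rate, at $s$, of the functions $S_i$ belonging to the pool at level $s$. By \eqref{eq:Ej}, $A(R_j)=\Gamma_j$ for $j\le J$. The first $k$ entries have hazard rate $\lambda_W$, so only borrowed entries make $A$ differ from $-\log G_W$. On $\Omega'$, a borrowed entry is in the pool at a level $s\le x_+$ only if $s>x_-$ and its $V$ value is in $[p,v_+]$. The pool then has size $m$. Hence, on $\Omega'$,
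\begin{equation}\label{eq:defect}
0\le-\log G_W(x)-A(x)\le\Delta\qquad\text{for all } x\le x_+,
\end{equation}
where
\[
\Delta=\frac1m\sum_{i=1}^n\mathbf 1\{p\le V_i\le v_+\}\int_{x_-}^{x_+}\mathbf 1\{X_i>s,\ N_{-i}(s,V_i)<m\}\,\{\lambda_p(s)-\lambda(s\mid V_i)\}\,ds,
\]
and $N_{-i}(s,v)$ counts the observations other than the $i$-th in the quadrant at $(s,v)$.

Let $\Theta$ be the $m$-th smallest of $n-1$ independent uniform variables. Then $\bE\Theta=m/n$ and $\bP(N_{-i}(s,v)<m)=\bP(\Theta>H(s,v))$. Thus
\[
\bE\Delta=\frac nm\,\bE\int_{x_-}^{x_+}\!\int_p^{v_+}\mathbf 1\{H(s,v)<\Theta\}\,\{\oF(s\mid v)\lambda_p(s)-f(s,v)\}\,dv\,ds.
\]
The indicator restricts $v$ to an interval, possibly empty, from $p$ to some $w\le v_+$ with $H(s,w)\le\Theta$. Over such an interval,
\[
\int_p^w\{\oF(s\mid v)\lambda_p(s)-f(s,v)\}\,dv=H(s,w)\{\lambda_p(s)-\lambda_w(s)\}\le\Theta\,\{\lambda_p(s)-\lambda_{v_+}(s)\}.
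\]
Integrating over $s$ gives $\bE\Delta\le\chi$. So $\Delta=O_\bP(n^{-b})$.

\emph{Step 3: the limit law.} For the index $j$ that defines $\widehat{\covar}(p)$, we have $|\mu_j-\log(1/p)|\le1/m$. The number of $i\le j$ with $r_i=m$ is $m\log\{m/(kp)\}+O(1)\asymp m\log n$. The other indices contribute $O(1/m)$ to $\sigma_n^2$. Hence $\sigma_n^2\asymp(\log n)/m\to0$. All weights $1/r_i$ are $o(\sigma_n)$, so Lindeberg's theorem gives
\[
\{\Gamma_j-\log(1/p)\}/\sigma_n\xrightarrow{d}Z.
\]

By \eqref{eq:defect}, $A(x_+)=\log(1/p)+\kappa_1d\log n+O_\bP(1)$, which exceeds $\Gamma_j$ with probability tending to one. Since $A$ is non-decreasing and $R_J>x_+$, this forces $j\le J$ and $R_j\le x_+$. Now apply \eqref{eq:defect} at $R_j$ and $R_{j-m}$, and then \eqref{eq:inv} with $v=W$. We obtain
\begin{align*}
\log\{R_j/\covar(p,p)\}&=\xi\{\Gamma_j-\log(1/p)\}+O_\bP(n^{-b}),\\
\hat\xi&=\xi(\Gamma_j-\Gamma_{j-m})+O_\bP(n^{-b})=\xi+O_\bP(m^{-1/2}).
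\end{align*}
Both $n^{-b}$ and $m^{-1/2}$ are $o(\sigma_n)$.

At level $p_0$ we have $kp_0\sim n^{1/2}\gg m$, so no entry is borrowed before the relevant index. For that run, $-\log G_W(R_j)=\Gamma_j=\log(1/p_0)+O_\bP(n^{-1/4})$. By \eqref{eq:inv}, $\widehat{\covar}(p_0)$ has relative error $O_\bP(n^{-b})$. Finally, $1\le\omega_n=O(1)$, so \eqref{eq:power} gives
\[
\log\frac{\widetilde{\covar}(p')}{\covar(p',p')}=\omega_n\xi\{\Gamma_j-\log(1/p)\}+o_\bP(\sigma_n).
\]
By \eqref{eq:ratio} and the bound on $\hat\xi-\xi$, the logarithm of the CoES ratio has the same expansion. As $\sigma_n\to0$, the theorem follows.\qed

\subsection{Proof of Proposition \ref{pro:gauss}}

Let $K_n(x,y)=-\log\bP(X>b_nx,Y>b_ny)/\log n$. By the large deviation principle for the normal law, $K_n$ converges pointwise to
\[
K(x,y)=\min_{x'\ge x,\ y'\ge y}\frac{x'^2-2\rho x'y'+y'^2}{1-\rho^2}.
\]
The smooth functions $K_n$ are convex, because the normal law is log-concave \citep{Prekopa}. The limit $K$ is a squared distance to a convex cone, so it is continuously differentiable. When finite differentiable convex functions converge pointwise to a finite differentiable function, their gradients converge uniformly on compact sets \citep[Theorem 25.7]{Rockafellar}.

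Write $\bar\rho=\sqrt{1-\rho^2}$. For $\rho\le x<1$, the curve $K=1$ is
\[
x(\theta)=\rho\cos\theta+\bar\rho\sin\theta,\qquad y(\theta)=\cos\theta,\qquad 0\le\theta<\arccos\rho.
\]
On this curve, $\partial_xK=2\sin\theta/\bar\rho$ and $\partial_yK>0$.

Take the law of Lemma \ref{lem:lf} with any $\bar p$ and $\delta$ of the form $n^{-1+o(1)}$, any $h\in(0,1]$, and $\ell=\log(2n^2)$. Along the staircase, up to $x_I$, the function $H$ lies between $e^{-1}\delta$ and $v_0$. Thus $K_n\to1$ uniformly there. After scaling by $b_n$, the staircase therefore approaches the curve, uniformly for $x$ in compact subsets of $[\rho,1)$.

By \eqref{eq:Gtilde}, $-\log\widetilde G_{\bar p}$ is the integral of the hazard rates of the $G_{v_i}$ along the staircase. By Assumption \ref{ass:neg}, the part of this integral below $\rho b_n$ is at most $-\log G_{v_0}(\rho b_n)$. That is $o(\log n)$, because $K(\rho,1)=1$. The convergence of gradients now gives
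\[
-\frac{\log\widetilde G_{\bar p}(b_nx(\theta))}{\log n}\to\int_0^\theta\frac{2\sin s}{\bar\rho}\,(\bar\rho\cos s-\rho\sin s)\,ds
=\sin^2\theta+\frac{|\rho|}{\bar\rho}(\theta-\sin\theta\cos\theta).
\]
This holds as long as the limit is below $2$, since neither stopping rule of the staircase has then been met. The limit is strictly increasing in $\theta$ and equals $1$ at $\theta=\phi$. Consequently,
\begin{equation}\label{eq:gausslf}
\covar_{\widetilde P}(s_n,\bar p)/b_n\to x(\phi)=z_\rho\qquad\text{whenever } s_n=n^{-1+o(1)}.
\end{equation}

For (a), apply Theorem \ref{th:opt} (a) with $q_0=n^{-2}$ and an arbitrary fixed $\eps$. The law $\widetilde P$ in its proof is of the form just considered. Since $x^*/b_n\to1>z_\rho$, relation \eqref{eq:gausslf} shows that the probability in (a) is eventually at least $1-\eps$.

For (b), take $\bar p=1/n$, $\delta=1/(n\log^2n)$ and $h=1$. The laws of the sample under $P$ and $\widetilde P$ differ by at most $3n\delta\ell\to0$ in total variation. Hence $\bP\{B_n\ge\covar_{\widetilde P}(1/n,1/n)\}\ge1-\alpha-o(1)$, and \eqref{eq:gausslf} completes the proof.\qed

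\end{document}
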